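# Phase Retrieval from Inadmissible Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for PhaseLift from random coded diffraction patterns impose three moment identities on the masks. We ask what these identities are for, and classify the bounded mask distributions for which every signal can be recovered. If the modulus of the mask is not constant, then $O(\log n)$ patterns suffice, which is the optimal order. The only exception is an explicit family of signals when the masks are real and $n$ is even. If the modulus is constant, a different law takes over. With a pure phase plate, a signal is recoverable only if it obeys a polygon inequality, and the number of patterns has a sharp threshold at $4\kappa^4$, where $\kappa$ is an explicit function of the signal. This number can be a power of $n$.

## 1 Introduction

### 1.1 Coded diffraction patterns

Let $G$ be an abelian group of order $n\ge2$, such as $\mathbb Z_n$ for signals or $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ for images, and let $f_1,\dots,f_n$ be its characters. A nonzero object $x\in\mathbb C^G$ is observed through the intensities
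$$|a_{\ell k}^*x|^2,\qquad a_{\ell k}=D_\ell f_k,\qquad 1\le \ell\le L,\quad 1\le k\le n .$$
The masks $D_\ell$ are diagonal, and their entries are independent copies of a bounded complex random variable $d$.

### 1.2 Convex relaxation

Put $\mathcal A(X)=(a_{\ell k}^*Xa_{\ell k})_{\ell,k}$. We say that PhaseLift [2] *recovers* $x$ if $xx^*$ is the only element of
$$\mathcal F=\{X\succeq0:\ \mathcal A(X)=\mathcal A(xx^*)\}.$$
Candès, Li and Soltanolkotabi [1] call a symmetric $d$ *admissible* if
$$\mathbb E d=0,\qquad \mathbb E d^2=0,\qquad \mathbb E|d|^4=2(\mathbb E|d|^2)^2. \tag{1.1}$$
They prove that $O(\log^4n)$ admissible masks recover any fixed signal. Gross, Krahmer and Kueng [3] obtained $O(\log^2 n)$, and Huang and Li [4] recently reached $O(\log n)$. These two papers keep the first and third identities, and dispense with the second only for odd $n$.

### 1.3 This paper

The simplest masks violate (1.1). An on/off mask has nonzero mean, an amplitude mask is real, and the phase plate drawn in the first figure of [1] has constant modulus. Which of these violations matter, for which signals, and at what cost?

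It turns out that recoverability is governed by the support of $d$, and not by its moments. There are two special cases: a line through the origin, and a circle centered at the origin.

### 1.4 Main results

Let $G_2=\{h\in G:2h=0\}$. This subgroup has at most two elements in one dimension and at most four in two. Constants may depend on the law of $d$ and on $|G_2|$, but never on $x$.

If $d$ lies on a line through the origin, we may rotate it to be real, and we simply call it *real*. We call $x$ *exceptional* if it is supported on one coset of $G_2$ and is not a multiple of a real vector. For odd $n$ there are no such signals.

**Theorem 1.1.** *Suppose that $|d|$ is not almost surely constant, and fix $x$. If $d$ is real and $x$ is exceptional, then $x$ and $\bar x$ give the same data, so no method recovers $x$. In every other case, for $\gamma\ge1$ and $L\ge C\gamma\log n$, PhaseLift recovers $x$ with probability at least $1-n^{-\gamma}$.*

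The number of masks does not deteriorate as $x$ approaches an exceptional signal. No distribution improves on its order.

**Proposition 1.2.** *For any law of $d$, if $L\le\frac12\log n$, the probability that PhaseLift recovers the spike $e_0$ tends to zero.*

Masks of constant modulus cannot tell two spikes apart. The classification is therefore complete: **every signal is recoverable if and only if $|d|$ is not constant and, when $n$ is even, $d$ is not real.** In that case the worst-case number of masks is of order $\log n$.

We next treat *phase plates*, meaning $|d|=1$ and $\mathbb Ed=\mathbb Ed^2=0$. Translate $x$ so that $x_0$ has the largest modulus, and write $x=x_0e_0+z$. Call $x$ *balanced* if $|x_0|\le\|z\|_1$, and in that case set
$$\kappa=\min\Big\{\|y\|_2:\ y\in[0,1]^{G\setminus\{0\}},\ \sum_{t\ne0}y_t|z_t|=|x_0|\Big\}. \tag{1.2}$$

**Theorem 1.3.** *Let $d$ be a phase plate and let $0<\delta<1$. There is a constant $A$ such that the following holds for all large $n$ and every $x$.*

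*(a) If $x$ is not balanced, then $\mathcal F$ contains a positive definite matrix, whatever the masks.*

*(b) If $x$ is balanced and $L\ge\min\{(4+\delta)\kappa^4+\log^An,\ An\}$, then PhaseLift recovers $x$ with probability at least $1-1/n$.*

*(c) If $x$ is balanced and $1\le L\le\min\{(4-\delta)\kappa^4-\log^An,\ n/\log^An\}$, then $\mathcal F$ contains a positive definite matrix with probability at least $1-1/n$.*

Thus each balanced signal needs $\min(1+\kappa^4,n)$ masks, up to logarithmic factors. Away from the two ends of this range, the threshold is $(4+o(1))\kappa^4$.

The cost disappears if the position of the bright pixel is known and is used in the objective.

**Proposition 1.4.** *Let $d$ be a phase plate and suppose $0<\|z\|_2<|x_0|$. If $L\ge C\log n$, then with probability at least $1-1/n$, the matrix $xx^*$ is the unique maximizer of $X_{00}$ over $\mathcal F$.*

### 1.5 Related work

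The closest results are [1, 3, 4]. The logarithmic lower bounds in [3, 4] concern masks with erasures. For independent subgaussian sampling vectors, Krahmer and Liu [5] and Krahmer and Stöger [6] deal with the indistinguishability of spikes by assuming that the signal is not too peaky. Theorem 1.3 describes what happens to peaky signals in the diffraction model.

When all off-diagonal entries of $xx^*$ are known, balance is the classical condition of Ledermann and of Delorme and Poljak for minimum trace factor analysis; see [7]. Part (a) is essentially that result. The quantity (1.2) inverts the $(\ell_1,\ell_2)$ $K$-functional familiar from [8].

Several proof ideas are borrowed. The golfing scheme, and the device of discarding unsuccessful batches, are due to Gross [9]. Truncation at a level independent of $n$ is used in [4]. The constant 4 in part (b) relies on the matrix inequality of [10]. In part (c) we correct an approximate positive semidefinite fit to an exact one, as in recent work on ellipsoid fitting [11, 12]. The approximate fit is concentrated near a spectral edge, as in [13]. Our correction argument is different, because the $n$ measurements in a pattern share one mask.

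## 2 Examples

**Binary and ternary masks.** The experiments in [1] use masks with values in $\{0,1\}$ and $\{0,\pm1\}$, with $n=128$. That paper also states, without proof, that its theorem extends to ternary masks. For even $n$ this is false, since $e_0+ie_{n/2}$ and $e_0-ie_{n/2}$ give the same pattern under every real mask. Theorem 1.1 shows that antipodal pairs with a non-real ratio are the only counterexamples, for binary as well as ternary masks.

**A weak object next to a bright point.** If $|x_0|\|z\|_\infty\le\|z\|_2^2$, then $\kappa=|x_0|/\|z\|_2$. The threshold is then four times the square of the energy ratio.

Take $z$ flat with $\|z\|_2=n^{-1/8}|x_0|$. The octanary mask of [1] is a uniform fourth root of unity times a random amplitude, and it recovers $x$ from $O(\log n)$ patterns. Without the amplitude factor, $(4+o(1))\sqrt n$ patterns are necessary and sufficient.

## 3 Proofs

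We write $\|\cdot\|$ for the operator norm and $\mathcal R$ for the real span of the matrices $a_{\ell k}a_{\ell k}^*$. Define a space $\mathcal V$ of Hermitian matrices as follows.

- If $|d|$ is not constant and $d$ is not real, $\mathcal V$ contains all Hermitian matrices.
- If $|d|$ is not constant and $d$ is real, $\mathcal V$ consists of those $N$ with $N_{st}$ real whenever $s-t\in G_2$.
- If $d$ is a phase plate, $\mathcal V$ consists of the matrices with zero diagonal.

In the first two cases $\mathcal R\subset\mathcal V$. In the third, $I\in\mathcal R\subset\mathcal V\oplus\mathbb RI$. Hence $\mathcal R_0:=\mathcal R\cap\mathcal V$ always equals $P_{\mathcal V}\mathcal R$, where $P$ denotes orthogonal projection. A *block* is a coset of $G_2$ in the second case and a single point otherwise. Matrices orthogonal to $\mathcal V$ are block diagonal.

Given a subspace $V\ni x$ of dimension $r$, let $\Pi$ be the projector onto $V^\perp$, and set
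$$T=\{N=N^*:\Pi N\Pi=0\},\qquad T_0=P_{\mathcal V}T.$$
For $E\in\mathcal V$, we have $P_{T_0}E=0$ if and only if $E=\Pi E\Pi$.

### 3.1 Preliminaries

We use the matrix Hoeffding, Bernstein and Chernoff inequalities [14]. We also use hypercontractivity [15, Section 3]: a polynomial $F$ of degree at most $q$ in the mask entries and their conjugates obeys
$$(\mathbb E|F|^p)^{1/p}\le C_q\,p^{q/2}(\mathbb E|F|^2)^{1/2},\qquad p\ge2. \tag{3.1}$$
By Minkowski's inequality this also holds for $F$ with values in a Hilbert space.

The next three lemmas are proved in the Appendix. The first takes the place of (1.1). We do not ask $\mathcal A^*\mathcal A$ to be nearly isotropic, and instead choose weights adapted to the law of $d$.

**Lemma 3.1.** *Consider one mask. For $N\in\mathcal V$ there are real weights $\lambda_k$, linear in $N$ and of degree at most two in the mask, such that*
$$Q(N)=\frac1n\sum_k\lambda_ka_ka_k^*\in\mathcal R_0\quad\text{and}\quad \mathbb EQ(N)=N.$$
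*For phase plates, $\lambda_k=a_k^*Na_k$. In all cases $\mathbb P(|\lambda_k|>\tau\|N\|_F)\le Ce^{-c\tau}$. Let $Q^\tau(N)\in\mathcal R_0$ be obtained by deleting the terms with $|\lambda_k|>\tau\|N\|_F$ and applying $P_{\mathcal V}$. Then*
$$\|Q^\tau(N)\|\le C\tau\|N\|_F,\qquad\|\mathbb EQ^\tau(N)-N\|\le Ce^{-c\tau}\|N\|_F .$$

**Lemma 3.2.** *Every Hermitian $E$ obeys $\|P_{T_0}E\|_F\le C\sqrt r\,\|E\|$.*

**Lemma 3.3.** *Let $d$ be a phase plate and let $M\in\mathcal V$. Suppose that every row of $M$ and every cyclic diagonal $(M_{t+h,t})_t$ has Euclidean norm at most $\nu$. Put $X=Q(M)-M$ and $\Phi(B)=\mathbb E\,XBX$. Then*

*(i) $\mathbb E|\operatorname{tr}(XB)|^2\le C\nu^2\|B\|_F^2$ for every matrix $B$;*

*(ii) $\big\|\Phi(I)-\|M\|_F^2I-M^2\big\|\le C\nu\|M\|_F$;*

*(iii) $\|\Phi(B)\|_F\le C\nu\|M\|_F\|B\|_F$ if $B$ has zero diagonal.*

### 3.2 Certificates

Our signals may be arbitrarily close to unrecoverable ones, so we need certificates that are exact on $V$.

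**Lemma 3.4.** *Assume $P_{T_0}\mathcal R_0=T_0$. Let $Y_0x=0$ and $Y_0\succeq\beta\Pi$ with $\beta>0$. Suppose that $\mathcal R$ contains $Y=Y_0+E$ with $E=\Pi E\Pi$ and $\|E\|<\beta$. Then every $xx^*+\Delta\in\mathcal F$ has $P_{\mathcal V}\Delta=0$ and $Y_0\Delta=0$. If the diagonal blocks of $Y_0$ are invertible, then $\Delta=0$.*

**Proof.** We have $Yx=0$ and $Y\succeq(1-\|E\|/\beta)Y_0$. A feasible $X=xx^*+\Delta$ has $\operatorname{tr}(YX)=x^*Yx=0$. Hence $Y_0X=0$ and $\Pi X=0$, which gives $Y_0\Delta=0$ and $\Delta\in T$.

Now $P_{\mathcal V}\Delta$ lies in $T_0$ and is orthogonal to $\mathcal R_0$, so it vanishes. Thus $\Delta$ is block diagonal, and the last claim follows from the diagonal blocks of $Y_0\Delta=0$. ∎

Two choices of $Y_0$ will be used repeatedly. In both, $Y_0x=0$, $Y_0\succeq\Pi$, and $r$ and $\|Y_0-I\|_F$ are bounded. A hat denotes normalization to unit length.

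*Every block carries less than half of $\|x\|_2^2$.* Order the blocks and find the first at which the cumulative energy reaches one half. Split $x=x^1+x^2+x^3$ into the parts before, at and after this block. Each part is nonzero and has at most half the energy, so the three norms are the sides of a triangle. Choose unimodular $\zeta_i$ with $\sum_i\zeta_i\|x^i\|_2=0$, and put
$$V=\operatorname{span}(x^1,x^2,x^3),\qquad Y_0=\Pi+bb^*,\qquad b=\sum_i\bar\zeta_i\hat x^i. \tag{3.2}$$
The diagonal blocks of $Y_0$ are identity matrices.

*A block $\Omega$ carries at least half of the energy, but not all of it.* Write $x=p+z$, with $p$ supported on $\Omega$ and $z$ off $\Omega$, and let $\epsilon=\|z\|_2/\|p\|_2\in(0,1]$. Put
$$V=\mathbb C^\Omega\oplus\mathbb Cz,\qquad Y_0=\Pi+\epsilon^2(P_\Omega-\hat p\hat p^*)+(\epsilon\hat p-\hat z)(\epsilon\hat p-\hat z)^*. \tag{3.3}$$
The diagonal block on $\Omega$ is $\epsilon^2I$, and the others are identity matrices.

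### 3.3 Exact certificates via golfing

**Lemma 3.5.** *Fix $N\in T_0$ and let $L\ge C\gamma\,r\log^2(2r)\log n$. With probability at least $1-n^{-\gamma}$, we have $P_{T_0}\mathcal R_0=T_0$, and some $Z\in\mathcal R_0$ obeys*
$$P_{T_0}Z=N,\qquad\|Z\|\le C\log(2r)\|N\|_F.$$

**Proof.** Take $\tau=C_1\log(2r)$ and split the masks into batches of size $\lceil C_2r\tau^2\rceil$. Start with the residual $N'=N$. Let $Z'$ be the average of $Q^\tau(N')$ over a fresh batch.

By Lemmas 3.1 and 3.2, the mean of $P_{T_0}Z'$ is within $\frac14\|N'\|_F$ of $N'$ in Frobenius norm. Each projected summand has Frobenius norm at most $C\sqrt r\tau\|N'\|_F$. Chebyshev's inequality therefore gives
$$\|N'-P_{T_0}Z'\|_F\le\tfrac12\|N'\|_F$$
with conditional probability at least $\frac12$. When this happens, keep $Z'$ and update the residual. Otherwise discard the batch.

Among $C\gamma\log n$ batches, at least $3\log_2n$ are kept, except with probability $n^{-\gamma-3}$. The sum $Z_N$ of the kept matrices then obeys
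$$\|Z_N\|\le C\tau\|N\|_F,\qquad\|N-P_{T_0}Z_N\|_F\le n^{-3}\|N\|_F.$$

Run the same procedure, with the same masks, on each member of an orthonormal basis of $T_0$. There are at most $n^2$ members, so a union bound applies. Extending linearly gives $\Lambda:T_0\to\mathcal R_0$ with
$$\|\Lambda N'\|\le C\tau n\|N'\|_F,\qquad \|N'-P_{T_0}\Lambda N'\|_F\le n^{-2}\|N'\|_F$$
for all $N'\in T_0$. Hence $P_{T_0}\Lambda$ is invertible, and we take $Z=Z_N+\Lambda(P_{T_0}\Lambda)^{-1}(N-P_{T_0}Z_N)$. ∎

**Lemma 3.6.** *Let $M\in\mathcal V$, with $r$ and $\|M\|_F$ bounded by constants, and let $L\ge C\gamma\log n$. With probability at least $1-n^{-\gamma}$, we have $P_{T_0}\mathcal R_0=T_0$, and $\mathcal R$ contains $I+M+E$ with $E=\Pi E\Pi$ and $\|E\|\le\frac12$.*

**Proof.** Let $\eta$ be a small constant. Average $DD^*/\mathbb E|d|^2+Q^\tau(M)$ over half the masks, with $\tau$ a large constant. By Lemma 3.1 and matrix Hoeffding, the result is $I+M+E'$ with $E'\in\mathcal V$ and $\|E'\|\le\eta$.

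Apply Lemma 3.5 to $N=-P_{T_0}E'$, using the other half. Then $E=E'+Z$ has $P_{T_0}E=0$, and $\|E\|\le C\eta$ by Lemma 3.2. ∎

### 3.4 Proofs of Theorem 1.1 and Propositions 1.2 and 1.4

**Proof of Theorem 1.1.** On a coset of $G_2$, every character is a constant multiple of a real function. This proves the first assertion.

For the second, normalize $\|x\|_2=1$ and apply Lemmas 3.6 and 3.4 with $M=Y_0-I$. If $xx^*\in\mathcal V$, take $V=\mathbb Cx$ and $Y_0=\Pi$. Then $Y_0\Delta=0$ makes $\Delta$ a multiple of $xx^*$, and $P_{\mathcal V}\Delta=0$ makes it zero.

Otherwise $d$ is real and $x$ is not a multiple of a real vector. Since $x$ is not exceptional, its support meets two blocks. So (3.2) or (3.3) applies, and gives $Y_0\in\mathcal V$ with invertible diagonal blocks. ∎

**Proof of Proposition 1.2.** Adding masks shrinks $\mathcal F$, so take $L=\lfloor\frac12\log n\rfloor$. Let $w_t\in\mathbb R^L$ list the squared moduli of the masks at position $t$. Given $w_0$, let $p_\ell$ be the smaller of the probabilities that a fresh $|d|^2$ is at least, or at most, $w_0(\ell)$.

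Since $\mathbb P(p_\ell\le s)\le2s$, we have $\mathbb E\log(1/p_\ell)\le1+\log2<1.8$. Thus $\prod_\ell p_\ell\ge n^{-0.9}$ with probability tending to one. On this event, each of the $2^L$ closed orthants with apex $w_0$ contains some $w_t$ with $t\neq0$, except with probability $2^L\exp(-(n-1)n^{-0.9})$.

No hyperplane can then strictly separate $w_0$ from the other points, so $w_0$ is a convex combination of them. The diagonal matrix of its coefficients is feasible. ∎

**Proof of Proposition 1.4.** Use (3.3) with $\Omega=\{0\}$, and apply Lemma 3.6 to the off-diagonal part of $Y_0$. Then $Y_0+E+(1-\epsilon^2)e_0e_0^*\in\mathcal R$. Every $X\in\mathcal F$ therefore obeys
$$(1-\epsilon^2)(|x_0|^2-X_{00})=\operatorname{tr}((Y_0+E)X)\ge\tfrac12\operatorname{tr}(Y_0X)\ge0.$$
If $X_{00}=|x_0|^2$, then $Y_0X=0$, and we conclude as in Lemma 3.4. ∎

### 3.5 Phase plates above the threshold

From now on $d$ is a phase plate. We write $F\prec b$, or $F=O_\prec(b)$, if there is an exponent $a$ such that for every $\gamma$ we have $|F|\le C_\gamma b\log^an$ with probability at least $1-n^{-\gamma}$. "With high probability" has the same meaning, for large $n$.

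The exponents $a$ may depend on $\delta$, but not on $A$, which is chosen last. All our variables, and their number, are bounded by powers of $n$. Such bounds therefore survive union bounds and pass to moments.

Let $\bar Q$ be an average of $Q$ over $L'$ masks. Lemma 3.1 with $\tau=\log^2n$ and matrix Hoeffding give, for fixed $N\in\mathcal V$,
$$\|\bar Q(N)-N\|\prec\|N\|_F/\sqrt{L'}. \tag{3.4}$$

We also need the following sharp inequality [10, Section 2.3.2]. Let $H$ be a sum of independent centered $n\times n$ Hermitian matrices of norm at most $R$. Put $\sigma^2=\|\mathbb EH^2\|$ and $v^2=\sup_{\|B\|_F\le1}\mathbb E|\operatorname{tr}(HB)|^2$. Then, with probability at least $1-4ne^{-t}$,
$$\|H\|\le2\sigma+C\big(\sqrt{v\sigma}\log^{3/4}n+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big). \tag{3.5}$$

**The minimizer in (1.2).** By continuity there is $\omega>0$ such that $y_t=\min(1,|z_t|/\omega)$ satisfies the constraint. Split $z=z'+z''$, where $z''$ has the phases of $z$ and moduli $\omega y_t$. Since $y_t=1$ on the support of $z'$,
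$$g:=|x_0|-\|z'\|_1=\omega\|y\|_2^2.$$
Any competitor $\tilde y$ has $|x_0|\le\|z'\|_1+\omega\|y\|_2\|\tilde y\|_2$, so $\|\tilde y\|_2\ge\|y\|_2$. Therefore
$$\kappa=\|y\|_2,\qquad\|z''\|_2=g/\kappa,\qquad\|z''\|_\infty\le\|z''\|_2/\kappa. \tag{3.6}$$

**Proof of Theorem 1.3(b).** If $\|z\|_2>|x_0|$, then (3.2) and Lemmas 3.6 and 3.4 show that $C\log n$ masks suffice. So assume $\|z\|_2\le|x_0|=1$.

*Step 1: the target.* We describe $Y_0$ for nonnegative $x$. In general, conjugate the construction by the diagonal matrix of the phases of $x$; this affects none of the estimates.

Choose $s\in[0,1]$ with $s^2+\sum_tz_t^2(1-s^2y_t^2)=1$, which is possible by continuity. Set
$$\Gamma=s^2yy^*+\operatorname{diag}(1-s^2y_t^2),\qquad Y_0=[-z,\ I]^*\,\Gamma\,[-z,\ I],$$
where $\Gamma$ is indexed by $G\setminus\{0\}$. Then $Y_0x=0$, and $Y_0$ has unit diagonal. Write $Y_0=I+M+M'$, where $M$ is the off-diagonal part of $s^2yy^*$ and $M'$ is supported on row and column $0$. We have
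$$\|M\|_F\le\kappa^2,\qquad\|M'\|_F\le\sqrt2(\kappa+1),$$
and Lemma 3.3 applies to $M$ with $\nu=\kappa$.

Fix a small $\eta=\eta(\delta)$. Let $\Omega=\{0\}\cup\{t:y_t>\eta\}$ and $V=\mathbb C^\Omega+\mathbb Cz$. Then $r\le2+\kappa^2/\eta^2$. Also $y\in V$, because $y$ is proportional to $z$ off $\Omega$. For every vector $b$,
$$b^*Y_0b\ge(1-\eta^2)\|P_{\Omega^c}(b-b_0z)\|_2^2\ge(1-\eta^2)\|\Pi b\|_2^2,$$
so $Y_0\succeq(1-\eta^2)\Pi$.

*Step 2: the case $L\ge An$.* Fix $h\ne0$. The monomials $d_{t+h}\bar d_t$ are orthonormal. By (3.1) and the Paley–Zygmund inequality, any nontrivial combination of them is nonzero with probability at least $c$. So each new mask enlarges the span of the vectors $(d_{t+h}\bar d_t)_t$ with probability at least $c$, until that span is $\mathbb C^G$.

With high probability, $An$ masks achieve this for every $h\neq 0$. By Fourier inversion, $\mathcal A(X)$ then determines all off-diagonal entries of $X$. Hence $\mathcal R_0=\mathcal V$, and Lemma 3.4 applies with $Y=Y_0$.

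It remains to treat $L=\lceil(4+\delta)\kappa^4+\log^An\rceil$. Here $\kappa\le L^{1/4}$ and $r\le C\sqrt L$.

*Step 3: the certificate.* Split the masks into a first batch of size $L_1=\lceil(1-\eta)L\rceil$ and three batches of size about $\eta L/3$. Let $\bar Q_j$ be the average over batch $j$, and define
$$E_1=M+M'-\bar Q_1(M),\qquad N_j=P_{T_0}E_j,\qquad E_{j+1}=N_j-\bar Q_{j+1}(N_j).$$
By (3.4) and Lemma 3.2, with $M'$ bounded in Frobenius norm,
$$\|N_1\|_F\prec L^{1/4},\quad\|E_2\|\prec L^{-1/4},\quad\|N_2\|_F\prec1,\quad\|E_3\|\prec L^{-1/2},\quad\|N_3\|_F\prec L^{-1/4}.$$
On the last batch, Lemma 3.5 gives $P_{T_0}\mathcal R_0=T_0$, and a matrix $Z$ with $P_{T_0}Z=N_3$ and $\|Z\|\prec L^{-1/4}$. Put
$$Y=I+\bar Q_1(M)+\bar Q_2(N_1)+\bar Q_3(N_2)+Z\in\mathcal R.$$
Then
$$Y-Y_0=-E_1+N_1-E_2+N_2-E_3+Z$$
lies in $\mathcal V$ and is orthogonal to $T_0$, so it equals its compression by $\Pi$. We must bound the compressions of $E_1$, $N_1$ and $N_2$.

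*Step 4: the main term.* Since $\Pi M'\Pi=0$, the matrix $\Pi E_1\Pi$ is a centered sum. Since $\Pi y=0$, we have $\|M\Pi\|\le1$. Lemma 3.3(i) and (ii) give
$$\sigma^2\le(\kappa^4+C\kappa^3+1)/L_1,\qquad v\le CL^{-1/4}.$$
Truncate the summands at norm $R=L^{-1/2}\log^2n$ and recenter them. This does not increase $\sigma$ or $v$, and with high probability it changes the sum by $o(1)$. For large $A$, inequality (3.5) with $t=\log^2n$ yields
$$\|\Pi E_1\Pi\|\le\frac2{\sqrt{(1-\eta)(4+\delta)}}+o(1)\le1-\eta,$$
provided $\eta$ is small enough.

*Step 5: the corrections.* The map $\mathcal K=P_{T^\perp}P_{T_0}$ sends $E_j$ to $\Pi N_j\Pi$. Because $P_{T_0}P_T=P_{\mathcal V}P_T$, its squared Hilbert–Schmidt norm is
$$\dim T_0-\operatorname{tr}(P_{\mathcal V}P_T)=\dim T_0-\dim T+\sum_t(1-\Pi_{tt}^2).$$
The sum is at most $|\Omega|+2$. Moreover $\dim T-\dim T_0\ge|\Omega|$, since $T$ contains $e_te_t^*$ for each $t\in\Omega$. So the squared norm is at most $2$.

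Apply Lemma 3.3(i) along the singular vectors of $\mathcal K$, and then (3.1). Since $\mathcal KM'=0$,
$$\|\Pi N_1\Pi\|_F\prec\kappa/\sqrt L,\qquad\|\Pi N_2\Pi\|_F\prec\|N_1\|_F/\sqrt L.$$
Both are $O_\prec(L^{-1/4})$. Hence $\|Y-Y_0\|\le1-\eta+o(1)<1-\eta^2$, and Lemma 3.4 finishes the proof. ∎

### 3.6 Phase plates below the threshold

A competing solution is obtained by dimming the bright pixel, brightening the object, and hiding the difference in a positive definite background.

**Lemma 3.7.** *Let $z=z'+z''$, with both parts vanishing at $0$, and let $0<\alpha<g=|x_0|-\|z'\|_1$. Suppose that a positive definite $W$ obeys*
$$a_{\ell k}^*Wa_{\ell k}=g-|a_{\ell k}^*z''|^2/\alpha\quad\text{for all }\ell,k.$$
*Then $\mathcal F$ contains a positive definite matrix.*

**Proof.** Let $\Delta$ be diagonal, with $\Delta_{00}=-|x_0|$ and $\Delta_{tt}=|z'_t|$ otherwise. Since $\operatorname{tr}\Delta=-g$, the matrix
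$$X=xx^*+(g-\alpha)\big(\Delta+z''z''^*/\alpha+W\big)$$
fits the data. For any vector $b$,
$$|x_0||b_0|\le\sum_t|z'_t||b_t|+|z''^*b|+|x^*b|.$$
Apply Cauchy–Schwarz with the weights $|z'_t|$, $\alpha$ and $g-\alpha$, which sum to $|x_0|$. This gives
$$|x_0||b_0|^2\le\sum_t|z'_t||b_t|^2+\frac{|z''^*b|^2}\alpha+\frac{|x^*b|^2}{g-\alpha}.$$
Hence $X\succeq(g-\alpha)W$. ∎

Taking $z''=0$ and $W=gI/n$ proves Theorem 1.3(a).

For part (c), we may increase $L$ to $\lfloor\min\{(4-\delta)\kappa^4,n/\log^An\}\rfloor$, which is at least $\log^An-1$. Use the splitting (3.6). Let $w=z''/\|z''\|_2$, and let $M$ now denote the off-diagonal part of $-ww^*$. Lemma 3.3 applies with $\nu=1/\kappa\le2L^{-1/4}$, and $1-\nu^2\le\|M\|_F^2\le1$. Put
$$u_{\ell k}=\frac{a_{\ell k}}{\sqrt n},\qquad \varphi_{\ell k}=1-|a_{\ell k}^*w|^2,\qquad X_\ell=Q_\ell(M)-M,\qquad S=\frac1{\sqrt L}\sum_\ell X_\ell.$$
For each $\ell$, the $u_{\ell k}$ form an orthonormal basis. Also $\sum_k\varphi_{\ell k}=0$ and $u_{\ell k}^*X_\ell u_{\ell k}=(1-1/n)\varphi_{\ell k}$. By (3.4), $\|X_\ell\|\prec1$ and $\|S\|\prec1$.

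The background will be close to a polynomial in $S$. Let $m_i$ be the moments of the semicircle law on $[-2,2]$, so that $m_0=1$ and $m_i=\sum_{a=0}^{i-2}m_am_{i-2-a}$ for $i\ge1$. Write $|B|_2=n^{-1/2}\|B\|_F$, and let $S_{(\ell)}=S-L^{-1/2}X_\ell$.

**Lemma 3.8.** *Fix $i,j\ge0$, a unit vector $b$, and a matrix $B$ with $\|B\|\le1$.*

*(i) $b^*(S^iBS^j-\mathbb ES^iBS^j)b\prec L^{-1/4}$.*

*(ii) $|\mathbb ES^i-m_iI|_2\prec L^{-1/4}$. If $B$ has zero diagonal, then $|\mathbb ES^iBS^j-m_im_jB|_2\prec L^{-1/4}$.*

*The same bounds hold for $S_{(\ell)}$.*

**Proof.** (i) Removing mask $\ell$ changes $b^*S^iBS^jb$ by $L^{-1/2}\operatorname{tr}(X_\ell B_\ell)+O_\prec(1/L)$. Here $B_\ell$ is independent of $X_\ell$ and is a sum of $i+j$ matrices of rank at most one, so $\|B_\ell\|_F\prec1$. The Efron–Stein inequality and Lemma 3.3(i) bound the variance by $O_\prec(\nu^2+1/L)$. Now use (3.1).

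(ii) We induct on the degree in $S$. Let $F$ be $S^{i-1}$ or $S^{i-1}BS^j$, with $i\ge1$. In $\mathbb E\,SF=L^{-1/2}\sum_\ell\mathbb EX_\ell F$, expand $F$ to first order around $S_{(\ell)}$. Integrate out $X_\ell$, and then replace $S_{(\ell)}$ by $S$. This gives, in operator norm,
$$\mathbb E\,SF=\sum_{F=F_1SF_2}\mathbb E\,\Phi(F_1)F_2+O_\prec(L^{-1/2}),$$
where the sum runs over the occurrences of $S$ in the word $F$.

Each of the following replacements costs $O_\prec(L^{-1/4})$ in $|\cdot|_2$; note that $\Phi$ has norm at most $\mathbb E\|X_1\|^2\prec1$ there.

- By Lemma 3.3(iii), we may replace $F_1$ by its diagonal.
- By (i) and induction, we may replace this diagonal by $m_aI$ if $F_1=S^a$, and by zero if $F_1$ contains $B$.
- By Lemma 3.3(ii) and $|M^2|_2\le n^{-1/2}$, we may replace $\Phi(I)$ by $I$.

What remains is $\sum_{a=0}^{i-2}m_a\mathbb ES^{i-2-a}BS^j$, or the same sum without $BS^j$. The recursion for $m_i$ completes the step. The case $i=0$ follows from the bound on $\mathbb ES^j$.

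Finally, replacing $S$ by $S_{(\ell)}$ changes each word by $O_\prec(L^{-1/2})$. ∎

The next lemma turns an approximate fit into an exact one. Its right-hand side may depend on all the masks. The proof is in Section 3.7.

**Lemma 3.9.** *Let $\rho_{\ell k}$ be real polynomials of degree at most $q$ in the mask entries and their conjugates. Suppose that for all $\ell$ and $k$,*
$$\sum_k\rho_{\ell k}=0,\qquad\frac1n\sum_k\mathbb E\rho_{\ell k}^2\le\beta_2^2,\qquad\mathbb E\rho_{\ell k}^2\le\beta_\infty^2.$$
*If $L\le n/\log^An$ with $A$ large, then with high probability some Hermitian $Z$ obeys $u_{\ell k}^*Zu_{\ell k}=\rho_{\ell k}$ for all $\ell,k$, and $\|Z\|\prec\sqrt L\beta_2+\beta_\infty$. The constants may depend on $q$.*

**Proof of Theorem 1.3(c).** Let $f(s)=c(2+s)^{2N}$, normalized to have mean one under the semicircle law. Let $\theta$ be the mean of $sf(s)$. Since $\theta\to2$ as $N\to\infty$, we can fix $N$ and $\eta>0$ with $\sqrt{4-\delta}<(1-\eta)\theta$.

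For $u=u_{\ell k}$ and fixed $p$,
$$u^*S^pu=u^*S_{(\ell)}^pu+L^{-1/2}\sum_{i+j=p-1}u^*S_{(\ell)}^iX_\ell S_{(\ell)}^ju+O_\prec(1/L).$$
Conditionally on $S_{(\ell)}$, (3.1) shows that the first term is $\frac1n\operatorname{tr}S_{(\ell)}^p+O_\prec(n^{-1/2})$.

For the sum, condition on mask $\ell$ and apply Lemma 3.8 with $B$ proportional to $X_\ell$. Recall that $\frac1n\sum_k|u_{\ell k}^*Eu_{\ell k}|^2\le|E|_2^2$ for every matrix $E$. The sum therefore equals $m_{p+1}\varphi_{\ell k}$ up to an error whose root mean square over $k$ is $O_\prec(L^{-1/4})$. Each individual error is $O_\prec(1)$.

Combine the powers $p$ and subtract the average over $k$. We find that
$$\rho_{\ell k}=u_{\ell k}^*f(S)u_{\ell k}-\tfrac1n\operatorname{tr}f(S)-\theta L^{-1/2}\varphi_{\ell k}$$
satisfies the hypotheses of Lemma 3.9, with $q=8N$, $\beta_2\prec L^{-3/4}+n^{-1/2}$ and $\beta_\infty\prec L^{-1/2}$. The resulting $Z$ has $\|Z\|\prec L^{-1/4}+\sqrt{L/n}$, so $\|Z\|=o(1)$ for large $A$.

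By Lemma 3.8, $\frac1n\operatorname{tr}f(S)=1+o(1)$. Thus $W_1=f(S)-Z+\|Z\|I$ is positive semidefinite and obeys
$$u_{\ell k}^*W_1u_{\ell k}=c_n+\theta L^{-1/2}\varphi_{\ell k},$$
where $c_n=1+o(1)$ does not depend on $\ell$ or $k$. By the choice of $\theta$ and $\eta$, the matrix
$$W_2=\frac{\sqrt L}\theta W_1+\Big((1-\eta)\kappa^2-1-\frac{c_n\sqrt L}\theta\Big)I$$
is positive definite. It satisfies $u_{\ell k}^*W_2u_{\ell k}=(1-\eta)\kappa^2-|a_{\ell k}^*w|^2$. By (3.6), Lemma 3.7 applies with $\alpha=(1-\eta)g$ and $W=gW_2/((1-\eta)\kappa^2n)$. ∎

### 3.7 Proof of Lemma 3.9

*Creating independence.* Let $J=\lceil\log_2n\rceil$ and $K=(q+1)J$. Fix a partition of $G$ into $K$ cells such that, for every cell $\Omega$ and every $h\ne0$,
$$n_\Omega(h):=|\{t:\ t,t+h\in\Omega\}|=n/K^2+O(\sqrt{n\log n}).$$
A random partition has this property by the bounded differences inequality. Group the cells into $q+1$ regions of $J$ cells each. Let $\mathbb E_i$ integrate out the entries of all the masks in region $i$.

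A monomial of degree at most $q$ misses some region. Hence $\prod_i(1-\mathbb E_i)\rho=0$, that is,
$$\rho=\sum_{i=1}^{q+1}\mathbb E_i\prod_{j<i}(1-\mathbb E_j)\rho.$$
The $i$th term is independent of the entries in region $i$. It is an orthogonal projection of $\rho$, so it satisfies the same hypotheses. It suffices to interpolate one such term, which we call $b$.

Write $[b]=\max_\ell(\frac1n\sum_kb_{\ell k}^2)^{1/2}$. By (3.1), $[b]\prec\beta_2$ and $\|b\|_\infty\prec\beta_\infty$. Condition on all entries outside the region, so that $b$ is fixed.

*One cell.* Put $\hat b_\ell(h)=\frac1n\sum_kb_{\ell k}f_k(h)$ and $U_{\ell,h}(t)=d_{\ell,t+h}\bar d_{\ell,t}$. Then $\hat b_\ell(0)=0$, and the equations to be solved are
$$\sum_t\overline{U_{\ell,h}(t)}\,Z_{t+h,t}=n\hat b_\ell(h). \tag{3.7}$$
Take a cell $\Omega$ of the region. Define $Z_\ell=P_\Omega D_\ell C_\ell D_\ell^*P_\Omega$, where $C_\ell$ is convolution with $n\hat b_\ell(h)/n_\Omega(h)$. This matrix solves (3.7) for mask $\ell$.

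The convolution kernel is $K^2\hat b_\ell(h)\big(1+O(K^2\sqrt{\log n/n})\big)$, and $\|\hat b_\ell\|_1\le\sqrt n\,[b]$. Hence $\|Z_\ell\|\le\|C_\ell\|\prec\|b\|_\infty$. The $Z_\ell$ are independent and centered, and $\mathbb EZ_\ell^2$ is diagonal with entries $O_\prec([b]^2)$. Matrix Bernstein gives
$$\Big\|\sum_\ell Z_\ell\Big\|\prec\sqrt L\,[b]+\|b\|_\infty.$$
The residual is $b'_{\ell k}=-\sum_{\ell'\ne\ell}u_{\ell k}^*Z_{\ell'}u_{\ell k}$. Its sum over $k$ is zero, and
$$\mathbb E|b'_{\ell k}|^2=n^{-2}\sum_{\ell'\ne\ell}\mathbb E\|Z_{\ell'}\|_F^2\prec(L/n)[b]^2.$$
By (3.1), $\|b'\|_\infty\le\frac12[b]$ with high probability.

The residual is independent of the unused cells, so we can repeat the step. After $J$ cells it is at most $[b]/n$, and the norms of the corrections form a geometric series.

*The last residual.* For $h\ne0$, the pairs $\{t,t+h\}$ contain a matching of size at least $n/3$. Along this matching, the vectors $(U_{\ell,h}(t))_\ell\in\mathbb C^L$ are independent and isotropic, with squared length $L$. By matrix Chernoff, with high probability the $L\times L$ Gram matrix of (3.7) is at least $\frac n6I$ for every $h\ne0$.

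Any residual $b''$ with zero sums over $k$ then has a solution with $\|Z\|_F^2\le6nL\|b''\|_\infty^2$. Since $b''$ is real, the Hermitian part is also a solution. With $\|b''\|_\infty\le[b]/n$, this is within the claimed bound. ∎

## 4 Discussion

None of the identities (1.1) is needed for exact recovery at the optimal rate. What matters is that the modulus of the mask fluctuates and, in even dimension, that the mask is not real.

Our guarantees concern a fixed signal and noiseless data. Stability must deteriorate near exceptional signals, and we have not quantified this. For phase plates we have not located the threshold in the window $n/\log^An<L<An$. For unimodular masks with $\mathbb Ed\ne0$ or $\mathbb Ed^2\ne0$, part (a) of Theorem 1.3 still holds, but parts (b) and (c) are not proved here.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

We take $\lambda_k=\sum_hc(h)\overline{f_k(h)}$, so that $Q(N)_{s+h,s}=d_{s+h}\bar d_s\,c(h)$. There are three kinds of $h$.

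If $2h\ne0$, put $\xi=d-\mathbb Ed$ and
$$c(h)=(\mathbb E|\xi|^2)^{-2}\sum_t\bar\xi_{t+h}\xi_tN_{t+h,t}.$$
Only $t=s$ contributes to $\mathbb E\,d_{s+h}\bar d_sc(h)$, which therefore equals $N_{s+h,s}$.

If $h=0$, put $c(0)=0$ for phase plates. Otherwise put
$$c(0)=\sum_tN_{tt}\,\frac{|d_t|^2-\mathbb E|d|^2}{\operatorname{Var}|d|^2},$$
so that $\mathbb E|d_s|^2c(0)=N_{ss}$.

If $h\in G_2\setminus\{0\}$, write $d_{t+h}\bar d_t=\alpha_t+i\beta_t$. Exchanging the two entries shows that $\beta_t$ is centered and uncorrelated with $\alpha_t$. If $\alpha_t$ were constant, then $\operatorname{Re}(a\bar b)$ would be constant over all $a,b$ in the support of $d$, forcing $|a-b|^2=0$. So $\operatorname{Var}\alpha>0$. Also $\operatorname{Var}\beta>0$ unless $d$ is real. Put
$$c(h)=\frac12\sum_t\Big(\frac{\alpha_t-\mathbb E\alpha}{\operatorname{Var}\alpha}\operatorname{Re}N_{t+h,t}+\frac{\beta_t}{\operatorname{Var}\beta}\operatorname{Im}N_{t+h,t}\Big),$$
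omitting the second term for real $d$. Distinct pairs $\{t,t+h\}$ are disjoint and each occurs twice, so again $\mathbb E\,d_{s+h}\bar d_sc(h)=N_{s+h,s}$.

In all cases $c(-h)=\overline{c(h)}$, so $\lambda_k$ is real. For phase plates both variances equal $\frac12$, and the formulas reduce to $\lambda_k=a_k^*Na_k$.

Terms of the first kind with different pairs $\{t,t+h\}$ are orthogonal. Each of the other $|G_2|$ coefficients is a sum of independent centered variables. Hence $\mathbb E\lambda_k^2\le C\|N\|_F^2$, and (3.1) gives the tail bound.

The bound on $\|Q^\tau(N)\|$ follows from $\frac1n\sum_ka_ka_k^*=DD^*$. For the bias, let $\|N\|_F=\|b\|_2=1$. Cauchy–Schwarz and (3.1) give
$$\frac1n\sum_k\mathbb E\,|\lambda_k|1_{|\lambda_k|>\tau}|a_k^*b|^2\le\frac{Ce^{-c\tau}}n\sum_k\mathbb E|a_k^*b|^2\le Ce^{-c\tau}.$$
Finally, on these matrices $P_{\mathcal V}$ either does nothing or removes the diagonal, which at most doubles the norm. ∎

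### 5.2 Proof of Lemma 3.2

By duality, it suffices to bound the nuclear norm of $N=P_{\mathcal V}N'$ by $C\sqrt r\|N\|_F$ for $N'\in T$. The rank of $N'$ is at most $2r$, which settles the case $N=N'$.

In the other cases, let $\Omega$ contain each block independently with probability $\frac12$. The part of $N$ outside the diagonal blocks is $4\,\mathbb EP_\Omega NP_{\Omega^c}$. Each matrix $P_\Omega NP_{\Omega^c}=P_\Omega N'P_{\Omega^c}$ has rank at most $2r$, so this part has nuclear norm at most $4\sqrt{2r}\|N\|_F$.

For phase plates nothing remains. For real masks, what remains is the block diagonal part of the entrywise real part $\operatorname{Re}N=\operatorname{Re}N'$. The latter has rank at most $4r$, and passing to the block diagonal does not increase the nuclear norm. ∎

### 5.3 Proof of Lemma 3.3

We may assume $\nu\le\|M\|_F$. Consider triples $\alpha=(p,s,q)$ with $p\ne s$ and $q\ne s$, and put $s'=p+q-s$. Then
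$$X=\sum_\alpha M_\alpha\chi_\alpha e_pe_s^*,\qquad M_\alpha=M_{s'q},\qquad\chi_\alpha=d_pd_q\bar d_s\bar d_{s'}.$$
The sets $\{p,q\}$ and $\{s,s'\}$ are disjoint, so every variable in $\chi_\alpha$ has exponent $\pm1$ or $\pm2$. Write $\alpha\sim\beta$ if $\chi_\alpha$ and $\chi_\beta$ involve the same positions. Unless $\alpha\sim\beta$, both $\mathbb E\chi_\alpha\chi_\beta$ and $\mathbb E\chi_\alpha\bar\chi_\beta$ vanish. Each equivalence class has at most $64$ members.

(i) We get $\mathbb E|\operatorname{tr}(XB)|^2\le64\sum_\alpha|M_\alpha|^2|B_{sp}|^2$. For fixed $p$ and $s$, the sum over $q$ runs along a cyclic diagonal of $M$.

(iii) For any matrix $N$, Cauchy–Schwarz gives
$$|\operatorname{tr}(N\Phi(B))|^2\le\sum_{\alpha\sim\beta}|M_\alpha|^2|B_{s_\alpha p_\beta}|^2\cdot\sum_{\alpha\sim\beta}|M_\beta|^2|N_{s_\beta p_\alpha}|^2.$$
Fix $s\ne t$, and consider the triples with $s_\alpha=s$ that involve $t$. According as $t$ equals $p$, $q$ or $s'$, the entry $M_\alpha$ runs along a cyclic diagonal, a column or a row. Since $B$ has zero diagonal, the first factor is at most $C\nu^2\|B\|_F^2$.

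For fixed $s_\beta$, each entry of $M$ occurs at most once as $M_\beta$. So the second factor is at most $C\|M\|_F^2\|N\|_F^2$.

(ii) Let $b$ be a unit vector, and let $N$ be the off-diagonal part of $bb^*$. Then
$$b^*\,\mathbb EQ(M)^2\,b=\|M\|_F^2+\frac1n\sum_k\mathbb E(a_k^*Ma_k)^2(a_k^*Na_k).$$
A nonzero term in the last expectation corresponds to three edges with no vertex of degree one. These form a triangle or a triple edge.

Since $\mathbb Ed^2=0$, only cyclically oriented triangles contribute, and they give $2\operatorname{tr}(M^2N)=2b^*M^2b+O(\nu^2)$. Triple edges give at most $C\sum_{s,t}|M_{st}|^2|N_{st}|\le C\nu\|M\|_F$. The claim follows from $\Phi(I)=\mathbb EQ(M)^2-M^2$. ∎

## References

[1] E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. arXiv:1310.3240.

[2] E. J. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. arXiv:1109.4499.

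[3] D. Gross, F. Krahmer and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. arXiv:1402.6286.

[4] G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.

[5] F. Krahmer and Y.-K. Liu. Phase retrieval without small-ball probability assumptions. arXiv:1604.07281.

[6] F. Krahmer and D. Stöger. Complex phase retrieval from subgaussian measurements. arXiv:1906.08385.

[7] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220.

[8] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[10] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024. arXiv:2201.05142.

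[11] T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

[12] F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

[13] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.
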